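# ON ADMISSIBLE MULTIPLIER CONES IN OPTIMALITY CONDITIONS WITH LIMITING SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Summary.** A locally Lipschitz function is minimized on $\mathbb R^n$ under constraints $\mu_i(x)\in K$, $x\in S$, where $K$ and $S$ are arbitrary closed sets. We determine all closed cones from which the multipliers can be taken, when the rule is to hold for any number of constraints at every solution regular in the sense of Ioffe, with the limiting subdifferential of the objective and the limiting normal cone to $S$. They are exactly the cones containing all normals to some closed set which passes through the origin and lies in a tangent set of $K$. We also show that every normal cone obeying four calculus rules contains the limiting one at the vertex of each closed cone, with no robustness assumed. The results are applied to the support principle and to complementarity constraints.

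**Keywords:** Multiplier rule, limiting normal cone, tangent set, regular point, viscosity solution.

**AMS Subject Classification:** Primary: 49J52, Secondary: 90C46, 49L25.

## 1. INTRODUCTION

We are concerned with the problem

$$
\begin{aligned}
&f(x)\to\inf\\
\text{subject to}\quad&\mu_i(x)\in K,\quad i=1,\dots,k,\\
&x\in S,
\end{aligned}\tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, the maps $\mu_i:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and the sets $K$, $S$ are closed. An inclusion $0\in F(x)$ is obtained by taking for $K$ the graph of $F$ and $\mu_1(x)=(x,0)$.

Outrata [11] derived a multiplier rule for such constraints without convexity assumptions, with multipliers in the polar of Clarke's tangent cone. He observed that the polar of any convex subcone may be used as well. Much smaller cones are now known to work. The standard one is the limiting normal cone of Mordukhovich, see [12]. Treiman [13], [14] and Gfrerer [6] reduced it further, the latter by passing to normals of the tangent cone. For complementarity constraints with smooth data, Harder [7] obtained still smaller cones by a topological argument. The minimality theorems of Ioffe [9] and Mordukhovich and Shao [10] do not say where this process ends. They assume robustness, i.e. a closed-graph dependence on the base point, which these smaller cones lack.

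Our aim is to describe all cones that work, with no such assumption. This is done in Sect. 2 for the rule in which $f$ and $S$ are represented by their limiting objects. Sect. 3 treats constructions defined for all closed sets at once, and Sect. 4 contains applications.

We write $B$ for the closed Euclidean unit ball, $\operatorname{dist}_D$ for the distance from $D$, $\iota_D$ for the indicator function and $D^\circ$ for the negative polar. The symbols $\hat\partial$, $\hat N$ denote the regular (Fréchet) subdifferential and normal cone, and $\partial$, $N$ the limiting ones. Cones contain the origin and need not be convex. Piecewise linear functions are continuous and have finitely many pieces. For a closed set $D$ we put

$$\mathcal N(D)=\operatorname{cl}\bigcup_{x\in D}\hat N_D(x).$$

If $D$ is a cone, then $\mathcal N(D)=N_D(0)$. Convergence of closed sets means locally uniform convergence of their distance functions. The closed subsets of $\mathbb R^m$ containing $0$ then form a compact metrizable space.

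**Definition 1.1.** A *tangent set* of $K$ at $v\in K$ is a limit of $(K-v)/t_j$ for some sequence $t_j\downarrow0$. The union of all tangent sets is the contingent cone $T_K(v)$. If it is the only tangent set, $K$ is *derivable* at $v$.

Convex sets, their finite unions and semialgebraic sets are derivable.

**Definition 1.2.** Let $Q$ be the feasible set of (1.1). A point $\hat x\in Q$ is *regular* (Ioffe [8]) if, for some $r>0$,

$$\operatorname{dist}_Q(x)\le r\sum_i\operatorname{dist}_K(\mu_i(x))\quad\text{for all }x\in S\text{ near }\hat x.$$

A closed cone $\Lambda\subset\mathbb R^m$ is *admissible* for $(K,v)$ if, for all $n,k,f,\mu_i,S$ and every regular local solution $\hat x$ with $\mu_1(\hat x)=\dots=\mu_k(\hat x)=v$, there are $\lambda_1,\dots,\lambda_k\in\Lambda$ such that

$$0\in\partial f(\hat x)+\sum_i\nabla\mu_i(\hat x)^T\lambda_i+N_S(\hat x).\tag{1.2}$$

We freely use the sum and chain rules for limiting subdifferentials of Lipschitz functions. We also use the relations $\partial\operatorname{dist}_D(x)\subset\mathcal N(D)$ for all $x$ and $\partial\operatorname{dist}_D(x)=N_D(x)\cap B$ for $x\in D$, see [12]. Two further facts will be needed repeatedly.

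**(F1)** If $h\le g$ and $h(x)=g(x)$ is finite, then $\hat\partial h(x)\subset\hat\partial g(x)$.

**(F2)** Let proper lower semicontinuous functions $h_j$ epi-converge to a proper function $h$. Then every $p\in\hat\partial h(x)$ is, along a subsequence, a limit of vectors $p_j\in\hat\partial h_j(x_j)$ with $x_j\to x$ [12, 8.47].

Fact (F2) covers locally uniform convergence, increasing pointwise convergence, and indicators of convergent sets. In particular, $\mathcal N(K')\subset N_K(v)$ for every tangent set $K'$ of $K$ at $v$.

## 2. OPTIMALITY CONDITIONS

**Theorem 2.1.** *Let $K\subset\mathbb R^m$ be closed, $v\in K$, and let $\Lambda\subset\mathbb R^m$ be a closed cone. The following statements are equivalent.*

(a) *$\Lambda$ is admissible for $(K,v)$.*

(b) *$0\in\partial f(v,v)+\Lambda\times\Lambda$ for every Lipschitz function $f$ on $\mathbb R^{2m}$ which has a local minimum over $K\times K$ at $(v,v)$.*

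(c) *There are a tangent set $K'$ of $K$ at $v$ and a closed set $D$ with $0\in D\subset K'$ and $\mathcal N(D)\subset\Lambda$.*

*If $K$ is derivable at $v$, they are also equivalent to each of the following.*

(b′) *Statement* (b) *holds for piecewise linear $f$.*

(c′) *$N_D(0)\subset\Lambda$ for some closed cone $D\subset T_K(v)$.*

The sufficiency of (c) follows by rescaling, in the spirit of [6] and [13]. The main point is its necessity.

Sets with restricted normals are known in differential games as discriminating domains [2]. If $K$ contains none, one player can drive a point out of $K$. As in Blackwell's approachability theory [1], this does not mean that he can keep it outside while the scale grows. We therefore use two points. One of them rests outside $K$ while the other is driven out on a larger scale, and then they exchange roles. The proof turns this picture into an objective violating (b) and uses no game theory.

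Assume $v=0$ and put $d=\min\{\operatorname{dist}_K,1\}$. We use the following theorem of Crandall and Lions [5], see also [4]. If $H$ is continuous and $d$ is bounded and uniformly continuous, then the equation $u+H(\nabla u)=d$ on $\mathbb R^m$ has a unique bounded uniformly continuous viscosity solution, and the map $d\mapsto u$ is nonexpansive in the supremum norm.

For $t>0$ let $u_t$ be the solution corresponding to $H=-t\operatorname{dist}_\Lambda$. This means that

$$t\operatorname{dist}_\Lambda(p)\le u_t(x)-d(x)\quad\text{for }p\in\hat\partial u_t(x),\tag{2.1}$$

$$t\operatorname{dist}_\Lambda(-p)\ge u_t(x)-d(x)\quad\text{for }p\in\hat\partial(-u_t)(x).\tag{2.2}$$

By continuity, both inequalities extend to limiting subgradients. Comparison with translates shows that $u_t$ is $1$-Lipschitz. At its points of differentiability $u_t-d=t\operatorname{dist}_\Lambda(\nabla u_t)$, so that everywhere

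$$d\le u_t\le d+t.\tag{2.3}$$

The proof of the theorem rests on three lemmas.

**Lemma 2.1.** *If $\liminf_{t\downarrow0}u_t(0)/t=0$, then* (c) *holds.*

*Proof.* Choose $t_j\downarrow0$ and $\varepsilon_j\downarrow0$ with $u_{t_j}(0)\le\varepsilon_j^2t_j$. Put $s_j=\varepsilon_jt_j$ and $U_j(x)=u_{t_j}(s_jx)/s_j$. These functions are $1$-Lipschitz and $0\le U_j(0)\le\varepsilon_j$. After passing to a subsequence, $U_j\to U$ locally uniformly and $K/s_j\to K'$. Then $U(0)=0$, and $U\ge\operatorname{dist}_{K'}$ by (2.3).

By (2.1), $\operatorname{dist}_\Lambda(p)\le\varepsilon_jU_j(x)$ for $p\in\hat\partial U_j(x)$. Hence (F2) gives $\hat\partial U(x)\subset\Lambda$ for all $x$. The set $D=\{U=0\}$ satisfies $0\in D\subset K'$, and $\iota_D$ is the increasing limit of the functions $jU$. Since $\Lambda$ is a closed cone, (F2) yields $\mathcal N(D)\subset\Lambda$. □

**Lemma 2.2.** *Let $0<c\le1$, $u_t(0)\ge ct$ and $P=\{p\mid\operatorname{dist}_\Lambda(-p)\ge c/8\}$. Then there are nonempty compact sets $Z\subset E$ and a lower semicontinuous function $g$ with domain $E$ such that*

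(i) $(ct/4)B\subset E\subset(16t/c)B$;

(ii) *$-2t\le g\le-ct/2$ on $E$;*

(iii) *$\operatorname{dist}_K\ge ct/8$ on $Z$;*

(iv) *$\hat\partial g(x)\subset P$ for $x\in E\setminus Z$.*

*Proof.* Put $w(x)=\min\{u_t(x),2t\}-c|x|/8$ and

$$E=\{w\ge ct/2\},\qquad Z=\{x\in E\mid d(x)\ge ct/8\},\qquad g=-w+\iota_E.$$

For $|x|\le ct/4$ we have $w(x)\ge3ct/4-c^2t/32\ge ct/2$. The rest of (i)–(iii) follows from the definitions and the bound $w(x)\le2t-c|x|/8$.

The open set $O=\{w>3ct/8,\ d<ct/8\}$ contains $E\setminus Z$. On $O$ we have $u_t<2t$ by (2.3), and $u_t-d\ge w-d>ct/4$. Thus (2.2) and the sum rule give

$$\hat\partial(-w)(x)\subset\partial(-u_t)(x)+(c/8)B\subset P\quad\text{for }x\in O.$$

The function $g$ is the increasing limit of $\Phi_j\circ(-w)$, where $\Phi_j(s)=s+j\max\{s+ct/2,0\}^2$. Each $\Phi_j$ is continuously differentiable with $\Phi_j'\ge1$, and $sP\subset P$ for $s\ge1$. Hence the regular subgradients of $\Phi_j\circ(-w)$ on $O$ belong to $P$, and (iv) follows from (F2).

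Finally, $g$ attains its minimum and $0\notin P$. By (iv) every minimizer lies in $Z$, so $Z\ne\emptyset$. □

The third lemma is needed only for (b′). We write $\|\cdot\|$ for the $\ell^1$-norm.

**Lemma 2.3.** *Let $f$ be Lipschitz on $\mathbb R^n$, $f(0)=0$ and $f'(z)=\liminf_{t\downarrow0}f(tz)/t$. For every $\eta>0$ there is a positively homogeneous piecewise linear function $\varphi$ with*

$$|\varphi-f'|\le\eta\|\cdot\|,\qquad\partial\varphi(0)\subset\partial f(0)+2\eta\sqrt n\,B.$$

*Proof.* Let $\Sigma=\partial f(0)$ and $\varepsilon=\eta/8$. The function $f'$ is the locally uniform limit of $\inf_{0<t<\delta}f(t\,\cdot)/t$ as $\delta\downarrow0$. Each of these infima is a locally uniform limit of minima over finitely many $t$. By (F1) and (F2), all subgradients of $f'$ lie in $\Sigma$.

We first approximate $f'$ on the set $V=\{\|z\|\le3\}$. For small $\sigma>0$, the function

$$z\mapsto\min_y\big[f'(y)+|z-y|^2/(2\sigma)\big]$$

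differs from $f'$ by at most $\varepsilon/3$, and every minimizer $y$ satisfies $(z-y)/\sigma\in\hat\partial f'(y)\subset\Sigma$. Restrict $y$ to a sufficiently fine finite net $Y$ of a large ball. By compactness, for all $z\in V$ the minimum changes by at most $\varepsilon/3$, and every minimizer in $Y$ satisfies $(z-y)/\sigma\in\Sigma+(\varepsilon/2)B$.

Next choose a convex piecewise linear $q$ which on $V$ differs from $|z|^2/(2\sigma)$ by at most $\varepsilon/3$ and satisfies $\partial q(z)\subset z/\sigma+(\varepsilon/2)B$. The function

$$\psi(z)=q(z)+\min_{y\in Y}\big[f'(y)+|y|^2/(2\sigma)-\langle y,z\rangle/\sigma\big]$$

is piecewise linear. On $V$ it satisfies $|\psi-f'|\le\varepsilon$ and, by (F1), $\hat\partial\psi\subset\Sigma+\varepsilon B$.

Now put $\varphi(0)=0$ and, for $z\ne0$,

$$\varphi(z)=\min\big\{t\psi(z/t)+\eta\,\big|t-\|z\|\big|\ :\ \|z\|/2\le t\le2\|z\|\big\}.$$

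This function is continuous and positively homogeneous. It is piecewise linear, since its epigraph is a projection of a finite union of polyhedra. As $|t\psi(z/t)-f'(z)|\le\varepsilon t$, we have $|\varphi(z)-f'(z)|\le2\varepsilon\|z\|$, and the minimum is not attained at an endpoint of the interval.

For $z\ne0$ we may therefore fix a minimizing $t$ and apply (F1), which gives $\hat\partial\varphi(z)\subset\partial\psi(z/t)+\eta\sqrt nB$. At the origin, (F1) and $\varphi\le f'+\eta\|\cdot\|$ give $\hat\partial\varphi(0)\subset\Sigma+\eta\sqrt nB$. The assertion follows. □

*Proof of Theorem 2.1.* (a) ⇒ (b). Take $x=(x_1,x_2)$, $\mu_i(x)=x_i$ and $S=\mathbb R^{2m}$.

(b) ⇒ (c). Suppose that (c) fails. By Lemma 2.1 there are $c\in(0,1]$ and $t_0>0$ such that $u_t(0)\ge ct$ for $0<t\le t_0$. Put

$$\theta=c^2/64,\qquad t_j=\theta^jt_0,\qquad M=16/(c\theta),$$

and let $E_j,Z_j,g_j$ be given by Lemma 2.2 for $t=t_j$. By (i) and (ii),

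$$E_{j+1}\subset E_j,\qquad\sup_{E_j}g_j<\inf_{E_{j+1}}g_{j+1}.\tag{2.4}$$

For $z=(x,y)\in\mathbb R^{2m}$ define

$$h_j(z)=\begin{cases}g_j(x)+\iota_{Z_{j+1}}(y)&\text{for even }j,\\ \iota_{Z_{j+1}}(x)+g_j(y)&\text{for odd }j.\end{cases}$$

The domain of $h_j$ is nonempty and compact. On it, (i)–(iii) imply

$$\frac{2t_j}{M}\le\operatorname{dist}_{K\times K}(z)\le|z|\le\frac{32t_j}{c},\qquad-M\operatorname{dist}_{K\times K}(z)\le h_j(z)\le0.\tag{2.5}$$

Consider the $2M$-Lipschitz functions

$$f_J(z)=\min_{0\le j\le J}\ \min_{z'}\big[h_j(z')+2M|z-z'|\big].\tag{2.6}$$

They decrease with $J$. By (2.5), $f_J\ge-M\operatorname{dist}_{K\times K}$ and $0\le f_J(0)\le64Mt_J/c$. Hence they converge locally uniformly to a Lipschitz function $f$ with $f(0)=0$ and $f\ge0$ on $K\times K$. We show that $f$ violates (b).

Let $|z|<t_0/(4M)$, let $J$ be so large that $f_J(0)<t_0$, and let the minimum in (2.6) be attained at $j$ and $z'=(x',y')$. Then

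$$M|z'|-2M|z|\le f_J(z)\le f_J(0)+2M|z|.$$

Thus $|z'|<2t_0/M$, and $j\ge1$ by (2.5). Assume that $j$ is even; the odd case is symmetric.

We claim that $x'\notin Z_j$. Indeed, $y'\in Z_{j+1}\subset E_{j-1}$. If $x'$ belonged to $Z_j$, then (2.4) would give

$$h_{j-1}(z')=g_{j-1}(y')<g_j(x')=h_j(z'),$$

contrary to the choice of $j$.

Now let $p=(p_1,p_2)\in\hat\partial f_J(z)$. We have $f_J(z+\zeta)\le h_j(z'+\zeta)+2M|z-z'|$ for all $\zeta$, with equality at $\zeta=0$. By (F1), $p\in\hat\partial h_j(z')$, whence $p_1\in\hat\partial g_j(x')\subset P$ by (iv). Consequently

$$\operatorname{dist}_{\Lambda\times\Lambda}(-p)\ge c/8.$$

By (F2) this estimate holds for all regular subgradients of $f$ near $0$, and therefore for all $p\in\partial f(0)$. So (b) fails.

(c) ⇒ (a). Let $\hat x$ be a regular local solution of (1.1) with all $\mu_i(\hat x)=v$, and put $A_i=\nabla\mu_i(\hat x)$. By exact penalization ([8], [3, Prop. 2.4.3]), for large $r$ the function

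$$f+r\Big(\sum_i\operatorname{dist}_K\circ\mu_i+\operatorname{dist}_S\Big)$$

has a local minimum at $\hat x$. Let $t_j$ be a sequence generating $K'$. Along a subsequence, $(S-\hat x)/t_j\to S'$ and the functions $(f(\hat x+t_j\,\cdot)-f(\hat x))/t_j$ converge locally uniformly to a Lipschitz function $\tilde f$. Since $D\subset K'$, we obtain

$$\tilde f(h)+r\Big(\sum_i\operatorname{dist}_D(A_ih)+\operatorname{dist}_{S'}(h)\Big)\ge0\quad\text{for all }h,$$

with equality at $h=0$. Therefore $0\in\partial\tilde f(0)+\sum_iA_i^TN_D(0)+N_{S'}(0)$. By (F2), $\partial\tilde f(0)\subset\partial f(\hat x)$ and $N_{S'}(0)\subset N_S(\hat x)$. This proves (1.2).

Finally, let $K$ be derivable and $T=T_K(0)$. Clearly (c′) ⇒ (c) and (b) ⇒ (b′).

If $D$ is as in (c), the closed cone $\operatorname{cl}\bigcup_{s>0}sD\subset T$ is a limit of finite unions of sets $sD$. Its normals lie in $\Lambda$ by (F1) and (F2), which proves (c′).

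Suppose that $f$ violates (b), with $f(0)=0$. Derivability gives $f'\ge0$ on $T\times T$. With $\varphi$ from Lemma 2.3, the piecewise linear function $\varphi+2\eta\|\cdot\|$ is positive on $(T\times T)\setminus\{0\}$, so it has a local minimum over $K\times K$ at $0$. Its subdifferential there lies in $\partial f(0)+4\eta\sqrt{2m}\,B$, which misses $-(\Lambda\times\Lambda)$ for small $\eta$. Hence (b′) fails. □

**Remark 2.1.** The proof of (c) ⇒ (a) applies unchanged to different sets $K_i$ with different cones $\Lambda_i$, provided their tangent sets are generated by one sequence $t_j$. For derivable sets this is no restriction.

**Remark 2.2.** Restricting Definition 1.2 to linear objectives would give the same cones. If $f$ violates (b), then (1.2) fails for the minimization of $\alpha$ subject to $x_1\in K$, $x_2\in K$ and $(x_1,x_2,\alpha)\in S=\operatorname{epi}f$. The solution is regular because $f$ is Lipschitz.

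## 3. NORMAL CONE CALCULI

The set $D$ in Theorem 2.1 may be chosen freely, so a given $K$ can have several minimal admissible cones. We now show that this freedom is lost if cones are assigned to all sets in a consistent way.

**Definition 3.1.** A *calculus* assigns a closed cone $\Lambda(K,v)\subset\mathbb R^m$ to every $m$, every closed $K\subset\mathbb R^m$ and every $v\in K$, subject to the following rules.

(C1) $\hat N_K(v)\subset\Lambda(K,v)$, with equality for convex $K$.

(C2) $\Lambda(K_1\times K_2,(v_1,v_2))\subset\Lambda(K_1,v_1)\times\Lambda(K_2,v_2)$.

(C3) Let $\mu$ be affine and $\hat x\in Q=\mu^{-1}(K)$. If $\operatorname{dist}_Q\le r\operatorname{dist}_K\circ\mu$ near $\hat x$ for some $r$, then $\Lambda(Q,\hat x)\subset\nabla\mu^T\Lambda(K,\mu(\hat x))$.

(C4) Let $\pi$ be linear and let $Q=\pi(K)$ be closed. If, for some $r$, every $y\in Q$ near $\pi v$ has a preimage $x\in K$ with $|x-v|\le r|y-\pi v|$, then $\pi^T\Lambda(Q,\pi v)\subset\Lambda(K,v)$.

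No continuity in $v$ is required. By (C3), a calculus is invariant under affine changes of coordinates.

Let $\mathfrak U$ be the compact space of ultrafilters on $(0,1]$ which contain all intervals $(0,\delta)$. For $\mathcal U\in\mathfrak U$, let $K^{\mathcal U}$ be the limit of $(K-v)/t$ along $\mathcal U$. The map $\mathcal U\mapsto K^{\mathcal U}$ is continuous, and its values are exactly the tangent sets. We put

$$N^{\mathcal U}(K,v)=\mathcal N(K^{\mathcal U}).$$

If $K$ is derivable at $v$, this is $N_{T_K(v)}(0)$ for every $\mathcal U$.

**Theorem 3.1.**

(i) *Every $N^{\mathcal U}$ is a calculus, and $N^{\mathcal U}(K,v)\subset N_K(v)$.*

(ii) *Every calculus satisfies $N_K(0)\subset\Lambda(K,0)$ for all closed cones $K$.*

(iii) *If a calculus satisfies $\Lambda(K,v)\subset N_K(v)$ for all $(K,v)$, then there is one $\mathcal U\in\mathfrak U$ such that $N^{\mathcal U}(K,v)\subset\Lambda(K,v)$ for all $(K,v)$. In particular, $N_{T_K(v)}(0)\subset\Lambda(K,v)$ whenever $K$ is derivable at $v$.*

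In the proof, a normal missing from $\Lambda(K,v)$ is transferred to one of the two planar cones

$$\Gamma=\{(\tau,s)\mid\min\{\tau,s\}=0\},\qquad\Omega=\{(\tau,s)\mid\min\{\tau,s\}\le0\}.$$

**Lemma 3.1.** *Let $\Lambda$ be a calculus.*

(a) *The vector $(0,1)$ belongs to $\Lambda(\Gamma,0)$ and to $\Lambda(\Omega,0)$.*

(b) *Let $K\subset\mathbb R^m$ and $S\subset\mathbb R^m\times\mathbb R^2$ be closed sets containing the origin, and let the projection $Q$ of $X=\{(x,y)\in S\mid x\in K\}$ onto $\mathbb R^2$ be closed. Assume that, for some $r$,*

- *$\operatorname{dist}_X(x,y)\le r\operatorname{dist}_K(x)$ for $(x,y)\in S$ near $0$;*
- *for each $y\in Q$ near $0$ there is $(x,y)\in X$ with $|x|\le r|y|$.*

*If $(0,1)\in\Lambda(Q,0)$, then $(-\lambda,0,1)\in\Lambda(S,0)$ for some $\lambda\in\Lambda(K,0)$.*

*Proof.* (a) The preimages of $\Gamma$ and $\Omega$ under $x\mapsto(x,x)$ are $\{0\}$ and $\mathbb R_-$, and the estimate in (C3) holds. By (C1) and (C3), each of the cones $\Lambda(\Gamma,0)$, $\Lambda(\Omega,0)$ contains a vector $(a,b)$ with $a+b=1$. Both cones are closed and invariant under the exchange and under positive scalings of the coordinates. Hence they contain $(0,1)$.

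(b) By (C4), $(0,0,1)\in\Lambda(X,0)$. The set $X$ is the preimage of $K\times S$ under $(x,y)\mapsto(x,(x,y))$. The estimate required in (C3) follows from the assumed one by projecting onto $S$. It remains to apply (C3) and (C2). □

We also need an elementary observation. Let $\xi$ be a unit vector at distance at least $c>0$ from a cone $\Lambda_0$, and consider the closed convex cone $W(\xi)=\{w\mid\langle\xi,w\rangle\ge c|w|\}$. Then

$$\text{for each }\lambda\in\Lambda_0\text{ there is a unit vector }w\in W(\xi)\text{ with }\langle\lambda,w\rangle\le0.\tag{3.1}$$

Indeed, it suffices to normalize $\xi-\lambda'$, where $\lambda'$ is the projection of $\xi$ onto $\mathbb R_+\lambda$.

*Proof of Theorem 3.1.* (i) The inclusion in $N_K(v)$ follows from (F2). Every regular normal to $K$ at $v$ is a regular normal to $K^{\mathcal U}$ at $0$. This gives (C1). Rule (C2) holds because limits and regular normal cones commute with products.

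In (C3) let $A=\nabla\mu$. Passing to the limit, we get $Q^{\mathcal U}=A^{-1}K^{\mathcal U}$ and $\operatorname{dist}_{Q^{\mathcal U}}\le r\operatorname{dist}_{K^{\mathcal U}}\circ A$ everywhere. If $p\in\hat N_{Q^{\mathcal U}}(x)$ and $\varepsilon>0$, then $x$ is a local minimizer of

$$-\langle p,\cdot\rangle+\varepsilon|\cdot-x|+r(|p|+\varepsilon)\operatorname{dist}_{K^{\mathcal U}}\circ A.$$

Hence $|p-A^T\lambda|\le\varepsilon$ for some $\lambda\in\mathcal N(K^{\mathcal U})$ with $|\lambda|\le r(|p|+\varepsilon)$. This bound permits us to let $\varepsilon\downarrow0$ and to pass to limits in $p$.

In (C4) the assumption gives $Q^{\mathcal U}=\pi(K^{\mathcal U})$. For $x\in K^{\mathcal U}$, the map $\pi^T$ takes regular normals to $Q^{\mathcal U}$ at $\pi x$ to regular normals to $K^{\mathcal U}$ at $x$.

(ii) Suppose that a unit vector $\xi\in\hat N_K(e)$ does not belong to $\Lambda_0=\Lambda(K,0)$. By (C1), $e\ne0$. We may take $|e|=1$, and we have $\langle\xi,e\rangle=0$. Put $c=\operatorname{dist}_{\Lambda_0}(\xi)\in(0,1]$ and choose $\theta>0$ such that

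$$\alpha e+z\in K,\quad|z|\le\theta\alpha\quad\Longrightarrow\quad\langle\xi,z\rangle\le c|z|/4.\tag{3.2}$$

Let $R=3/(2c\theta)$, and let $S$ be the convex cone of all points

$$(x,\tau,s)=\big(\alpha e+w+y,\ \ \alpha-(2R+1)\beta-\gamma,\ \ \langle\xi,w\rangle-2\beta\big)$$

with $\alpha,\gamma\ge0$, $w\in W(\xi)$ and $|y|\le\beta$. If such a point is zero, then $2\beta=\langle\xi,w\rangle\le\beta$, and all the parameters vanish. Therefore $S$ is closed.

We verify the assumptions of Lemma 3.1(b). The estimate for $\operatorname{dist}_X$ holds because $(y,-(2R+1)|y|,-2|y|)\in S$ for every $y$. Taking $w=y=0$, we see that $Q$ contains the half-plane $\{s\le0\}$, with linearly bounded preimages.

Consider now a point of $X$ with $s>0$, so that $\beta<\langle\xi,w\rangle/2$. For $z=w+y$ we obtain

$$\langle\xi,z\rangle>\tfrac12\langle\xi,w\rangle,\qquad|z|\le\tfrac{3}{2c}\langle\xi,w\rangle.$$

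Thus $\langle\xi,z\rangle>c|z|/3$. By (3.2), $\alpha\le|z|/\theta\le R(s+2\beta)$, whence

$$\tau\le Rs-\beta-\gamma.$$

In particular, all the parameters are bounded by a constant multiple of $|\tau|+s$. The section $\{\tau\mid(\tau,1)\in Q\}$ is consequently closed and bounded above. Since $\gamma$ may be increased, it is empty or of the form $(-\infty,\kappa]$.

So $Q$ is either $\{s\le0\}$ or the preimage of $\Omega$ under $(\tau,s)\mapsto(\tau-\kappa s,s)$. In both cases $(0,1)\in\Lambda(Q,0)$, by (C1) or by Lemma 3.1(a). Lemma 3.1(b) and (C1) now give $\lambda\in\Lambda_0$ with $(-\lambda,0,1)\in S^\circ$. Then $\langle\xi,w\rangle\le\langle\lambda,w\rangle$ for all $w\in W(\xi)$, which contradicts (3.1).

(iii) We first show that each pair $(K,v)$ has a tangent set $K'$ with $\mathcal N(K')\subset\Lambda_0=\Lambda(K,v)$. Suppose not, and let $v=0$.

We claim that there is $c\in(0,1]$ such that, for every $t\in(0,c]$, some $x\in K$ and some unit vector $\xi$ satisfy

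$$|x|\le t,\qquad\operatorname{dist}_{\Lambda_0}(\xi)\ge c,\qquad\operatorname{dist}_K(x+ct\xi)=ct.\tag{3.3}$$

Otherwise (3.3) has no solution for $c=1/j$ and some $t=t_j\le1/j$. Put $s_j=t_j/\sqrt j$ and let $K/s_j\to K'$ along a subsequence. Regular normals are limits of proximal ones [12, 6.18]. Hence there is $z\notin K'$ with a unique nearest point $y\in K'$ and $z-y\notin\Lambda_0$. The points $y_j$ of $K/s_j$ nearest to $z$ tend to $y$. For large $j$, the pair $x=s_jy_j$, $\xi=(z-y_j)/|z-y_j|$ solves (3.3). This proves the claim.

Now let $t_j=2^{-j}c$ for $j\ge0$, and let $x_j,\xi_j$ solve (3.3) for $t=t_j$. Put $I_0=[t_1,\infty)$ and $I_j=[t_{j+1},t_j]$ for $j\ge1$. If $w\in W(\xi_j)$ and $|w|\le c^2t_j$, then $|w-ct_j\xi_j|^2\le c^2t_j^2-c^2t_j|w|$, so that

$$\operatorname{dist}_K(x_j+w)\ge ct_j-|w-ct_j\xi_j|\ge c|w|/2.\tag{3.4}$$

Let $S$ consist of the ray $\{(0,0,s)\mid s\ge0\}$ and of all points $(x_j+w,\tau,s)$ with $w\in W(\xi_j)$ and $\tau\in I_j$ which satisfy one of the conditions

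$$\text{(A)}\quad|w|<c^2t_j,\ \ 0\le s\le\langle\xi_j,w\rangle;\qquad\qquad\text{(B)}\quad|w|=c^2t_j,\ \ s\ge0.$$

This set is closed. By (3.4), $X$ consists of the ray and the points $(x_j,\tau,0)$ with $\tau\in I_j$. Thus $Q=\Gamma$, and $|x_j|\le2\tau$ on $I_j$. The distance from $X$ is at most $2|w|$ in case (A), and at most $3t_j$ in case (B) with $j\ge1$. In view of (3.4), Lemma 3.1 applies and gives

$$(-\lambda,0,1)\in\Lambda(S,0)\subset N_S(0)\quad\text{for some }\lambda\in\Lambda_0.\tag{3.5}$$

Let $(p,a,b)$ be a regular normal to $S$ at any point. On the ray and in case (B), the direction $(0,0,1)$ is tangent to $S$, so $b\le0$. In case (A), the direction $(w',0,c)$ is tangent for every unit $w'\in W(\xi_j)$. Choosing $w'$ by (3.1), we get $cb\le-\langle p,w'\rangle\le|p+\lambda|$. Hence $cb\le|p+\lambda|$ for all regular normals, and so for all elements of $N_S(0)$. This contradicts (3.5).

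We have shown that the set

$$\mathfrak U(K,v)=\{\mathcal U\in\mathfrak U\mid N^{\mathcal U}(K,v)\subset\Lambda(K,v)\}$$

is nonempty. It is closed by (F2). By (C2), the set belonging to a product is contained in the sets belonging to its factors. These sets therefore have the finite intersection property, and compactness of $\mathfrak U$ completes the proof. □

**Remark 3.1.** There is no smallest calculus on all closed sets. For $i=1,2$, let $K_i\subset\mathbb R$ consist of $0$ and the shells $2^{-j^2}\le|x|\le j\,2^{-j^2}$ with $j\equiv i\pmod2$. Each $K_i$ has $\mathbb R$ as a tangent set at $0$, so by (i) a smallest calculus would assign the cone $\{0\}$ to both. By (iii) we would then have $K_1^{\mathcal U}=K_2^{\mathcal U}=\mathbb R$ for one $\mathcal U$. The gaps between consecutive shells exclude this.

## 4. APPLICATIONS

We begin with the exact form of the observation on convex subcones made in [11].

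**Proposition 4.1.** *A closed convex cone $\Lambda$ is admissible for $(K,v)$ if and only if $\Lambda^\circ$ is contained in a tangent set of $K$ at $v$.*

*Proof.* For sufficiency take $D=\Lambda^\circ$ in Theorem 2.1(c). Conversely, let $D$ be as in (c). All subgradients of $\operatorname{dist}_D$ lie in $\Lambda$. By the mean value theorem, $\operatorname{dist}_D$ does not increase in the directions of $\Lambda^\circ$. As $0\in D$, we get $\Lambda^\circ\subset D$. □

Consider next the minimization of $f$ over $Q=\{x\in S\mid0\in F(x)\}$. The support principle asks for a multiplier which is also normal to the value $F(\hat x)$. In [11] it was obtained when the graph of $F$ is regular in the sense of Clarke. A suitable choice of $D$ removes this assumption.

**Proposition 4.2.** *Let $F$ have a closed graph $K$, and let $\hat x$ be a local solution. Assume that $f_1(x)=\operatorname{dist}_{F(x)}(0)$ is Lipschitz near $\hat x$ and that $\operatorname{dist}_Q\le rf_1$ on $S$ near $\hat x$. Let $C$ be Clarke's tangent cone to $K$ at $(\hat x,0)$. Then there is $(x^*,-y^*)\in C^\circ$ such that*

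$$0\in\partial f(\hat x)+x^*+N_S(\hat x),\qquad-y^*\in N_{F(\hat x)}(0).$$

*Proof.* Let $\ell$ be a Lipschitz constant of $f_1$. For $x,x'$ near $\hat x$ and $y'\in F(x')$ we have $f_1(x)\le|y'|+\ell|x-x'|$. Hence $\hat x$ is regular for the constraint $(x,0)\in K$. It remains to show that $C^\circ\cap(\mathbb R^n\times N_{F(\hat x)}(0))$ is admissible.

Let one sequence generate tangent sets $K'$ of $K$ at $(\hat x,0)$ and $F'$ of $F(\hat x)$ at $0$. Then $\{0\}\times F'\subset K'$, and $K'+C\subset K'$ by the definition of Clarke's cone. Thus

$$D=\operatorname{cl}\big(C+(\{0\}\times F')\big)\subset K'.$$

Since $D+C\subset D$, we have $\mathcal N(D)\subset C^\circ$. Moreover, $D$ is the limit of the closed sets $(C\cap jB)+(\{0\}\times F')$, which are unions of translates of $\{0\}\times F'$. By (F1) and (F2),

$$\mathcal N(D)\subset\mathbb R^n\times\mathcal N(F')\subset\mathbb R^n\times N_{F(\hat x)}(0).$$

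Theorem 2.1 now applies. □

For graphs of Lipschitz maps, such as control-to-state maps, and for graphs of monotone operators, a mild restriction on $\Lambda$ leaves no choice of $D$. In the next statement one takes $\pi(x,y)=x$ in the first case and $\pi(x,y)=x+y$ in the second.

**Proposition 4.3.** *Let $K$ be derivable at $v$, and let $\pi:\mathbb R^m\to\mathbb R^q$ be linear with $|z-z'|\le r|\pi(z-z')|$ for $z,z'\in K$ near $v$. Let $\Lambda$ be a closed cone with $\pi^Te\notin\Lambda$ for all $e\ne0$. Then $\Lambda$ is admissible if and only if $N_{T_K(v)}(0)\subset\Lambda$.*

*Proof.* Sufficiency is contained in Theorem 2.1. Conversely, let $D$ be as in (c′). The estimate for $\pi$ passes to $T_K(v)$, so $\pi$ is injective there and $\pi(D)$ is closed. If $\pi(D)\ne\mathbb R^q$, it has a regular normal $e\ne0$. Then $\pi^Te\in\mathcal N(D)\subset\Lambda$, which is excluded. Hence $\pi(D)=\mathbb R^q$, and injectivity gives $D=T_K(v)$. □

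**Example.** The cone $\Gamma$ describes one complementarity constraint. Its closed subcones are $\{0\}$, the two half-axes and $\Gamma$. By Theorem 2.1, a closed cone is admissible for $(\Gamma,0)$ exactly when it contains one of the sets

$$\{(a,b)\mid a\le0\},\qquad\{(a,b)\mid b\le0\},\qquad N_\Gamma(0)=\mathbb R^2_-\cup\{(a,b)\mid ab=0\}.$$

These correspond to the conditions for the two branches and to M-stationarity.

For smooth data, Harder [7] showed that the multipliers can be taken from the union of $\mathbb R^2_-$ and a single ray of $\mathbb R^2_+$, for instance from $\Lambda=\mathbb R^2_-\cup\mathbb R_+(1,1)$. None of these cones is admissible. By (b′), each of them fails, with the limiting subdifferential, for two complementarity constraints and a piecewise linear objective on $\mathbb R^4$.

This $\Lambda$ also shows that one copy of $K$ would not suffice in (b). Let a Lipschitz function $f$ have a local minimum over $\Gamma$ at $0$. If $0$ is also a local minimizer over $\mathbb R^2_+$, then $0\in\partial f(0)+\mathbb R^2_-$. Otherwise, for small $t>0$, the minimum of $f$ over the triangle $\{x\in\mathbb R^2_+\mid x_1+x_2\le t\}$ is attained at a point $x_t\notin\Gamma$. There $0\in\partial f(x_t)+\mathbb R_+(1,1)$. Letting $t\downarrow0$, we obtain $0\in\partial f(0)+\Lambda$ in this case too.

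## CONCLUSION

In the rule (1.2), the normal cone to $K$ can be sharpened only by rescaling $K$ and passing to a subset. This is the content of Theorem 2.1. If the sharpened cones must also form a calculus, Theorem 3.1 shows that passing to a subset brings nothing. On derivable sets the limiting normal cone to the tangent cone is then the best possible.

The classification depends on admitting at least two constraints and on using limiting objects for the remaining data. The example shows that further cones become available for a single constraint, and also for smooth objectives without a set $S$. We have not classified these larger families. Our proofs also rely on finite dimension.
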